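\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\V}{\mathcal V}
\newcommand{\K}{\mathcal K}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\HS}{\mathcal{HS}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\ran}{ran}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\dist}{dist}

\title{The Rank Constraint Alone Regularizes the Spectrum of Kernel DMD}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
On noisy snapshots, the closed-form solution of low-rank kernel DMD interpolates the
noise and its norm diverges. We prove that, for Mat\'ern kernels, its eigenvalues are
nevertheless correct. For a trajectory of length $m$ they converge to the Koopman
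spectrum whenever the rank satisfies $1\ll k\ll m/\log m$, and simple eigenvalues are
recovered at rate $m^{-1/2}$ for a wide range of ranks. At fixed rank the limit is
projected DMD, and not the optimal continuous DMD. For independent snapshot pairs,
convergence at fixed rank fails exactly in dimension one with kernel smoothness above one.
\end{abstract}

\section{Introduction}

Let $X$ and $Y$ be Hilbert--Schmidt operators from a Hilbert space $\mathcal U$ to a
Hilbert space $\V$. H\'eas and Herzet \cite{HH} consider the problem
\begin{equation}\label{eq:prob}
\min\{\|Y-MX\|_{\HS}:\ M \text{ bounded on } \V,\ \rank M\le k\}.
\end{equation}
Their solution $M_k^\star$ is $YX^\dagger$ followed by the projection onto the $k$
leading left singular vectors of $Z=YX^\dagger X$; see \cite{CL} for conditions under
which it is bounded. They apply it to two forms of dynamic mode decomposition (DMD). In
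kernel DMD, implemented in \cite{HHC}, there are $m$ snapshots and $\dim\V=\infty$. In
continuous DMD there are infinitely many snapshots. This suggests a question: \emph{what
does the kernel solution compute as $m\to\infty$, and is it the continuous solution?}

For stochastic dynamics there is reason for doubt. The formula contains the full
pseudo-inverse $X^\dagger$, with no truncation and no penalty, so it performs kernel
interpolation of noisy data. For Sobolev kernels this is known to be inconsistent in
$L^2$ \cite{RZ,Bu}. The existing statistical theory of \eqref{eq:prob} adds a Tikhonov
penalty \cite{K22,K23}. The closest result \cite{K23} bounds the eigenvalue error of the
penalized solution for reversible dynamics. We know of no spectral guarantee for
$M_k^\star$ itself on stochastic dynamics with an infinite-dimensional kernel.

We answer the question for Mat\'ern kernels on compact manifolds. The operator
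$M_k^\star$ diverges and its eigenvalues need not approach those of continuous DMD. Yet,
when $k$ grows, they converge to the Koopman spectrum, with no spurious eigenvalue and
without any reversibility assumption.

\section{Problem Statement and Solution}

We first describe the kernel and the data, and then state two theorems.

\subsection{Notations}

Let $\Omega$ be a smooth, compact, connected Riemannian manifold without boundary, of
dimension $d$. Fix real numbers $\nu,\ell>0$, and put $s=\nu+d/2$ and
$A=(\ell^{-2}-\Delta)^s$. Let $\V$ be the Sobolev space $H^s(\Omega)$ with inner product
$\langle u,v\rangle=\int (Au)v$. Its reproducing kernel is the Mat\'ern kernel of
smoothness $\nu$ \cite{Bo}, and we write $u(x)=\langle u,\kappa_x\rangle$. We set
$(u\otimes v)w=\langle v,w\rangle u$ and denote the $L^q$ norm by $\|\cdot\|_q$. Inner
products are extended bilinearly to complex functions. We write $O_P(a_m)$ for a quantity
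whose ratio to $a_m$ is bounded in probability.

The dynamics is a Markov chain with a smooth positive transition density $p(x,y)$, for
instance an elliptic diffusion observed at a fixed time lag. Its Koopman operator
\[
\K u(x)=\int p(x,y)u(y)\,dy
\]
is compact on $L^2$ and bounded on $\V$. Its adjoint $T$ in $\V$ satisfies
$T\kappa_x=\int p(x,y)\kappa_y\,dy$.

\subsection{Optimization Problem}

The snapshots $(x_i,y_i)_{i\le m}$ follow one of two schemes.
\begin{itemize}
\item[(T)] \emph{One trajectory.} The chain $x_1,\dots,x_{m+1}$ is stationary, and
$y_i=x_{i+1}$.
\item[(P)] \emph{Independent pairs.} The pairs are i.i.d., $x_i$ has a density bounded
above and away from zero, and $y_i$ has density $p(x_i,\cdot)$ given $x_i$.
\end{itemize}
In both schemes $y_i$ has a smooth positive density $\varpi$. We write
$(u,v)_\varpi=\int uv\varpi$, with norm $\|\cdot\|_\varpi$.

Let $X,Y:\mathbb R^m\to\V$ have columns $\kappa_{x_i}/\sqrt m$ and
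$\kappa_{y_i}/\sqrt m$. Almost surely $X$ is injective, so $Z=Y$ and the solution of
\eqref{eq:prob} given in \cite{HH} is
\[
M_k^\star=\hat P_kYX^\dagger ,
\]
where $\hat P_k$ projects onto $k$ leading eigenvectors of $\hat S=YY^*$. Let
$S=\E\hat S$, so that $\langle u,Sv\rangle=(u,v)_\varpi$. Let
$\lambda_1\ge\lambda_2\ge\cdots$ be its eigenvalues, and let $P_k$ project onto its $k$
leading eigenvectors. The min-max principle and Weyl's law give
$\lambda_k\asymp k^{-2s/d}$.

We call \emph{exceptional} the case of scheme (P) with $d=1$ and $\nu>1$. In all other
cases we put $\alpha=d/\min(\nu,1)$ and define
\[
r_m=\begin{cases}
m^{-1/2}&\text{under (T), and under (P) if $\alpha>2$ (in particular if $d\ge3$)},\\
m^{1/q-1}&\text{under (P) if $1<\alpha\le2$, for any fixed $q\in(1,\alpha)$}.
\end{cases}
\]
This leaves (P) with $d=\nu=1$. There $r_m\ge m^{-1/2}$ denotes a sequence tending to
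zero, supplied by Lemma~\ref{lem:mom}.

\subsection{Limit of the Closed-Form Solution}

We say that \emph{the spectrum converges} if the following holds for every open set
$O\subset\mathbb C$ whose closure avoids $0$ and whose boundary avoids the spectrum of
$\K$. With probability tending to one, $M_k^\star$ and $\K$ have the same number of
eigenvalues in $O$, counted with algebraic multiplicity. Both theorems are proved in
Section~\ref{sec:proof}.

\begin{theorem}[Growing rank]\label{th:1}
Let $k=k(m)\to\infty$.
\begin{enumerate}
\item[(i)] Under (T), for every $d$ and $\nu$, the spectrum converges if
$k=o(m/\log m)$. Under (P), outside the exceptional case, it converges if $kr_m\to0$.
\item[(ii)] Suppose in addition to (i) that $k\ge m^a$ for some $a>0$. Let $z\ne0$ be an
algebraically simple eigenvalue of $\K$, with eigenfunction $\psi$. Let $v$ be the
corresponding eigenfunction of the adjoint of $\K$ for $(\cdot,\cdot)_\varpi$, with
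$(\psi,v)_\varpi=1$. Under (T), the eigenvalue $\hat z$ of $M_k^\star$ nearest to $z$
satisfies
\begin{equation}\label{eq:exp}
\hat z-z=\frac1m\sum_{i=1}^m v(x_i)\big(\psi(y_i)-z\psi(x_i)\big)
+O_P\Big(\frac{k\log m}{m}\Big).
\end{equation}
Under (P), it satisfies $\hat z-z=O_P(r_m+k^2r_m^2)$.
\item[(iii)] Under (T) with $k=m$, the spectrum does not converge. For every
$\epsilon>0$ there is $\delta>0$ such that, for large $m$ and with probability at least
$1-\epsilon$, at least $\delta m$ eigenvalues have modulus larger than $\delta$.
\end{enumerate}
\end{theorem}

Since $M_k^\star=\hat P_kM_k^\star$, the operator $M_k^\star\hat P_k$ has the same
nonzero eigenvalues as $M_k^\star$, and the same associated eigenvectors (the DMD modes).

\begin{theorem}[Fixed rank]\label{th:2}
Fix $k\ge2$ with $\lambda_k>\lambda_{k+1}$.
\begin{enumerate}
\item[(i)] Outside the exceptional case,
$\|M_k^\star\hat P_k-P_kTP_k\|_{\HS}=O_P(r_m)$.
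\item[(ii)] In the exceptional case, whatever the density $p$, the eigenvalues have no
deterministic limit. There is $c>0$ such that
\[
\liminf_{m\to\infty}\PP(\text{the spectral radius of $M_k^\star$ exceeds }t)\ge c/t
\qquad\text{for all }t\ge1 .
\]
\end{enumerate}
\end{theorem}

\begin{remark}[Asymptotic normality]
The summands in \eqref{eq:exp} are bounded, stationary, ergodic martingale differences.
Hence $\sqrt m(\hat z-z)$ has a centered Gaussian limit under (T) when
$m^a\le k=o(\sqrt m/\log m)$. The limit depends neither on the kernel nor on $k$. It is
the same as for the quotient $\sum v(x_i)\psi(y_i)/\sum v(x_i)\psi(x_i)$, which requires
knowing the true eigenfunctions.
\end{remark}

\begin{remark}[Divergence in norm]
For $k$ as in Theorem~\ref{th:2}, $\|M_k^\star\|\to\infty$ in probability. Indeed,
$M_k^\star(\kappa_{x_i}-\kappa_{x_j})=\hat P_k(\kappa_{y_i}-\kappa_{y_j})$. The
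snapshots become dense in $\Omega\times\Omega$, $\hat P_k\to P_k$, and the continuous map
$y\mapsto P_k\kappa_y$ is not constant.
\end{remark}

\section{DMD Particularizations}

\subsection{Projected DMD}

The limit $P_kTP_k$ is the compression of the dynamics to the leading POD modes of the
outputs. For stationary data, this is the population version of the truncated methods of
\cite{Sch,WRK}, which are in general sub-optimal for \eqref{eq:prob}.

\subsection{Continuous DMD}

Let $\mathcal U$ be the $L^2$ space of the law of $(x_1,y_1)$, and let
$Xg=\E[g\kappa_{x_1}]$ and $Yg=\E[g\kappa_{y_1}]$. Then $X^\dagger X$ is the conditional
expectation given $x_1$, and $Z=TX$. The optimal solution is $T$ followed by the
projection onto the leading left singular vectors of $Z$. In contrast, $P_k$ is built
from those of $Y$.

The two answers can be very different. On the torus $(\mathbb R/2\pi\mathbb Z)^d$ with
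uniform sampling, take
\[
p(x,y)\propto1+\frac1{2d}\sum_{l=1}^d\cos2(y_l-x_l),\qquad k=2d+1 .
\]
Here $T$ has rank $k$, so continuous DMD returns $T$ itself, with nonzero eigenvalues
$1,\frac1{4d},\dots,\frac1{4d}$. But $P_k$ projects onto the Fourier modes with
$|n|\le1$. So, outside the exceptional case, the eigenvalues of kernel DMD tend to
$1,0,\dots,0$.

\subsection{Penalized DMD}

For kernels with polynomial eigenvalue decay, the bounds of \cite{K23} consist of a rank
bias and a term that decays more slowly than $m^{-1/2}$. They use a penalty tuned to $m$
and assume that $\K$ is self-adjoint. Theorem~\ref{th:1} reaches the rate $m^{-1/2}$ with
no penalty and no self-adjointness. On the other hand, it requires smoother dynamics than
\cite{K23}, and it is asymptotic.

\section{Proof of Theorems~\ref{th:1} and~\ref{th:2}}\label{sec:proof}

We call the $x_i$, $i\le m$, the nodes. We put $h=m^{-1/d}$ and take $m$ large.
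Constants $c,C>0$ do not depend on $m$ or on the nodes, nor on $k$ when $k$ varies.

The Lagrange function $\chi_i\in\ran X$ is defined by $\chi_i(x_i)=1$ and
$\chi_i(x_j)=0$ for $j\ne i$. It is orthogonal to every function vanishing at all nodes,
so it has minimal norm among functions with these values. The interpolant
$\mathcal Iu=\sum_iu(x_i)\chi_i$ is the orthogonal projection of $u$ onto $\ran X$. Put
$\Lambda=\sum_i|\chi_i|$. Since $YX^\dagger\kappa_y=\sum_i\chi_i(y)\kappa_{y_i}$,
\begin{equation}\label{eq:B}
\hat B:=YX^\dagger\hat S=\frac1m\sum_{i,j}\chi_i(y_j)\,\kappa_{y_i}\otimes\kappa_{y_j}.
\end{equation}
We will compare $\hat B$ with $B:=TS$, which satisfies
$\langle u,Bv\rangle=(\K u,v)_\varpi$.

We use the following law of large numbers. If $f$ takes values in the unit ball of a
Hilbert space, then
\begin{equation}\label{eq:lln}
\E\Big\|\frac1m\sum_if(x_i,y_i)-\E f(x_1,y_1)\Big\|^2\le C/m .
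\end{equation}
Under (T) this holds because $p\ge c$ makes the covariances decay geometrically. In
particular $\|\hat S-S\|=O_P(m^{-1/2})$.

\subsection{Localization of the Lagrange Functions}

Decay of Lagrange functions is classical for quasi-uniform nodes and integer $s$
\cite{HNW}. Random nodes have both holes and clusters, and we need a bound that tolerates
them. We begin with a local form of the zeros inequality of \cite{NWW}.

\begin{lemma}\label{lem:zero}
There is $c_1\ge1$ with the following property. Let $D\subset\Omega$ be measurable, $r>0$
and $u\in\V$. If every point within $c_1r$ of $D$ is within $r$ of a zero of $u$, then
$\|u\|_{L^2(D)}\le Cr^s\|u\|_\V$.
\end{lemma}

\begin{proof}
On the Euclidean unit ball, let $|u|_s$ be the top-order Sobolev--Slobodeckij seminorm.
There are $r_0$ and $C$ such that $\|u\|_2\le C|u|_s$ whenever the zeros of $u$ are
$r_0$-dense. Otherwise there would be $u_n$ with $\|u_n\|_2=1$, $|u_n|_s\to0$ and
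$1/n$-dense zeros. As $s>d/2$, a subsequence would converge uniformly, necessarily to
$0$, which is absurd.

For small $r$, work in a finite atlas. Cover $D$ with bounded overlap by coordinate balls
whose radius is a large fixed multiple of $r$. Rescale the inequality to each ball, and
sum the squares. For $r$ bounded below the claim is trivial.
\end{proof}

Let $\varepsilon\in(0,1/c_1)$ be a constant, fixed in the next proof. Call $\rho>0$
\emph{admissible} for $i$ if, for every integer $n\ge0$, each point within $2^{n+1}\rho$
of $x_i$ is within $\varepsilon2^{n/(4s)}\rho$ of a node other than $x_i$. Holes may thus
grow with their distance to $x_i$. Local hole sizes are also used to avoid logarithmic
losses in \cite{KS}. Define $q_0<1$ by $d/q_0=d+1/8$.

\begin{lemma}\label{lem:loc}
If $\rho$ is admissible for $i$, then $\|\chi_i\|_q\le C\rho^{\nu+d/q}\|\chi_i\|_\V$ for
all $q\in[q_0,2]$.
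\end{lemma}

\begin{proof}
This is a weighted energy estimate of Agmon type. Constants in this proof do not depend on
$\varepsilon$. Write $\chi=\chi_i$. Fix a smooth embedding of $\Omega$ in a Euclidean
space, and let $\omega$ range over the coordinates of $x-x_i$, so that
$\max_\omega|\omega(x)|\asymp\dist(x,x_i)$. Put
\[
N=\lfloor d/2\rfloor+1,\qquad U_l=\rho^{-l}\max_\omega\|\omega^l\chi\|_\V,\qquad
U=\max_{0\le l\le N}U_l .
\]

First, let $D_0$ be the ball of radius $\rho$ about $x_i$, and for $n\ge1$ let $D_n$ be
the shell between radii $2^{n-1}\rho$ and $2^n\rho$. Apply Lemma~\ref{lem:zero} to $\chi$
on $D_0$, and to the functions $\omega^N\chi$ on $D_n$. This gives
\[
\|\chi\|_{L^2(D_n)}\le C\varepsilon^s\rho^s2^{n(1/4-N)}U\qquad(n\ge0).
\]
We sum over $n$, using H\"older's inequality on each shell and $d/q-d/2+1/4-N\le-1/8$:
\begin{equation}\label{eq:shell}
\|\chi\|_q\le C\varepsilon^s\rho^{\nu+d/q}U\quad(q_0\le q\le2),\qquad
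\|\omega^l\chi\|_2\le C\varepsilon^s\rho^{s+l}U\quad(0\le l<N).
\end{equation}

Second, we claim that
\begin{equation}\label{eq:low}
\|\omega^{l-j}\chi\|_{H^{s-j}}\le C\sqrt\varepsilon\,\rho^lU\qquad(1\le j\le l\le N).
\end{equation}
If $j\le s$, interpolation between $H^s$ and $L^2$ bounds the left side by
\[
C(\rho^{l-j}U)^{1-j/s}(\varepsilon^s\rho^{s+l-j}U)^{j/s}=C\varepsilon^j\rho^lU .
\]
If $j>s$, then $j=l=N$ and $0<N-s<d/2$. Put $1/q=1/2+(N-s)/d$, so that $1<q<2$ and $L^q$
embeds in $H^{s-N}$. Then \eqref{eq:shell} gives the bound $C\varepsilon^s\rho^NU$, which
suffices as $s>1/2$.

Third, $A$ is a pseudodifferential operator of order $2s$ \cite{See}. The commutators
$A_0=A$, $A_j=\omega A_{j-1}-A_{j-1}\omega$ have order $2s-j$ and do not depend on $x_i$.
So $A_j$ is bounded from $H^{s-j}$ to $H^{-s}$. Moreover
$\omega^lA=\sum_j\binom ljA_j\omega^{l-j}$. For $l\ge1$ the function $\omega^{2l}\chi$
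vanishes at all nodes, including $x_i$. Therefore
\[
0=\langle\chi,\omega^{2l}\chi\rangle=\|\omega^l\chi\|_\V^2
+\sum_{j=1}^l\binom lj\int(A_j\omega^{l-j}\chi)\,\omega^l\chi .
\]
With \eqref{eq:low}, this yields $U_l\le C\sqrt\varepsilon\,U$ for $1\le l\le N$.

Finally, fix $\varepsilon$ so that $C\sqrt\varepsilon<1$. Then $U=U_0=\|\chi\|_\V$, and
\eqref{eq:shell} is the claim.
\end{proof}

\subsection{Random Nodes}

\begin{lemma}\label{lem:mom}
There are functions $W_i\ge0$ of the nodes such that
\[
\|\chi_i\|_q\le CW_im^{-1/q}\quad(q_0\le q\le2),\qquad
\E W_i^q\le C_q\quad(0<q<\alpha).
\]
Under (P), outside the exceptional case, $m^{-1}(\sum_iW_i^2)^{1/2}=O_P(r_m)$.
\end{lemma}

\begin{proof}
In both schemes, the conditional density of a node given all the others lies between two
positive constants. The same then holds given any subset of the others. We use this by
revealing the nodes one at a time.

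First, we treat holes. Given $x_i$ and one other node $x_j$, a fixed ball of radius
$r\le\operatorname{diam}\Omega$ misses all remaining nodes with probability at most
$e^{-cmr^d}$. Let $R_i\ge1$ be the least power of two such that $R_ih$ is admissible for
$i$. A union bound over a net at each scale gives, for $R$ a power of two,
\begin{equation}\label{eq:R}
\PP(R_i>R\mid x_i,x_j)\le C\sum_{n\ge0}2^{nd}\exp(-c2^{nd/(4s)}R^d)\le Ce^{-cR^d}.
\end{equation}
Put $e_i=h^\nu\|\chi_i\|_\V$ and $W_i=R_i^{\nu+d+1}e_i$. Lemma~\ref{lem:loc} gives the
bound on $\|\chi_i\|_q$.

Second, we treat clusters. Use normal coordinates $w$ at $x_i$. If $u$ is supported in the
unit ball and $r\le h$, then $\|u(\cdot/r)\|_\V\le Cr^{-\nu}\|u\|_{H^s(\mathbb R^d)}$. Fix
a smooth $b$ supported in the open unit ball, with $b(0)=1$. Let
$\delta_{ij}=\dist(x_i,x_j)$ and $\delta_i=\min(h,\min_{j\ne i}\delta_{ij})$. Let $hw_j$
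be the coordinates of the nodes $x_j$, $j\neq i$, with $\delta_{ij}<h$. The functions
$b(\cdot/\delta_i)$ and $u(\cdot/h)$, where
\[
u(w)=b(w)\prod_j\big(1-w\cdot w_j/|w_j|^2\big),
\]
both agree with $\chi_i$ at the nodes. Since $\chi_i$ has minimal norm and
$C^{\lceil s\rceil}$ is a Banach algebra,
\begin{equation}\label{eq:e}
e_i\le C(h/\delta_i)^\nu\qquad\text{and}\qquad
e_i\le C\prod_{j\ne i:\ \delta_{ij}<h}\frac{Ch}{\delta_{ij}} .
\end{equation}
We have $\PP(\delta_i<th)\le Ct^d$, so the first bound gives $\E e_i^q\le C_q$ for
$q<d/\nu$. For $q<d$, the second gives $\E e_i^q\le C(1+C_qh^d)^m$, which is bounded.
H\"older's inequality and \eqref{eq:R} then bound $\E W_i^q$ for $q<\alpha$.

Third, if $q\le2$ and $q<\alpha$, then
$(\sum W_i^2)^{1/2}\le(\sum W_i^q)^{1/q}=O_P(m^{1/q})$. This proves the last claim when
$\alpha>1$.

Finally, let $d=\nu=1$. For $0<a<1$ put
\[
\vartheta(a)=a\inf\{\|u\|_{H^{3/2}(\mathbb R)}:\
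u\in C_c^\infty(-1,1),\ u(0)=1,\ u(a)=0\}.
\]
The choice $u=b(\cdot/a)$ shows that $\vartheta$ is bounded. On $H^{3/2}$ the functional
$g\mapsto g(0)$ is bounded and $g\mapsto g'(0)$ is not. So there are
$g\in C_c^\infty(-1,1)$ of arbitrarily small norm with $g(0)=0$ and $g'(0)=1$. The choice
$u=b-b(a)g/g(a)$ then shows that $\vartheta(a)\to0$ as $a\to0$.

We claim that $\sum_i\E\min(1,W_i^2/m^2)\to0$. The events $\delta_i=h$ contribute
$O(1/m)$. Otherwise let $x_j$ be the node nearest to $x_i$, put $t=m^2\delta_{ij}$, and
let $\delta'=\min(h,\min_{l\ne i,j}\delta_{il})$. Test functions at scale $\delta'$ give
\[
W_i/m\le CR_i^3\,\vartheta(\delta_{ij}/\delta')/t .
\]
Condition on $x_i$ and $x_j$. By \eqref{eq:R}, the contribution of the pair $(i,j)$ is at
most $C\min(1,t^{-2})$. For fixed $t$ it tends to zero, uniformly in $x_i$, because
$\delta_{ij}/\delta'=(t/m)(h/\delta')$ and $h/\delta'$ is bounded in probability. There
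are fewer than $m^2$ pairs, and $t$ has density at most $C/m^2$. Dominated convergence
proves the claim. Hence $m^{-1}(\sum W_i^2)^{1/2}\to0$ in probability, so it is
$O_P(r_m)$ for some deterministic $r_m\to0$.
\end{proof}

We record two further facts. The same net argument shows that the nodes are
$O_P((\log m/m)^{1/d})$-dense. As $s>d/2$, Lemma~\ref{lem:zero} gives
\begin{equation}\label{eq:bias}
\sup_{\|u\|_\V\le1}\|u-\mathcal Iu\|_2=O_P(m^{-1/2}).
\end{equation}
Also, $y_m$ has a bounded density given the nodes. Since $q_0<1\le\alpha$,
Lemma~\ref{lem:mom} gives, for each fixed set $J$ of indices,
\begin{equation}\label{eq:leb}
\E\Big(\sum_{i\in J}|\chi_i(y_m)|\Big)^{q_0}
\le C\sum_{i\in J}\E\|\chi_i\|_{q_0}^{q_0}\le C\frac{|J|}m .
\end{equation}
In particular $\Lambda(y_m)=O_P(1)$.

\subsection{Averaging of the Interpolated Noise}

Put $L=(S+\lambda_k)^{-1/2}$ and
$\eta=\max\{\|L(\hat B-B)L\|,\ \|L(\hat S-S)L\|\}$.

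\begin{lemma}\label{lem:avg}
Outside the exceptional case, $\eta=O_P(kr_m)$ for any $k=k(m)$. Under (T), if
$k\log m\le m$, then also $\eta=O_P(\sqrt{k\log m/m})$.
\end{lemma}

Taking $k=1$ gives $\|\hat B-B\|=O_P(r_m)$.

\begin{proof}
Let $\Phi(y)=L\kappa_y$. Then $\|\Phi(y)\|_\V$ is the supremum of $u(y)$ subject to
$\|u\|_\varpi^2+\lambda_k\|u\|_\V^2\le1$. The inequality
$\|u\|_\infty\le C\|u\|_2^{1-d/(2s)}\|u\|_\V^{d/(2s)}$ and the definition of $L$ give
\begin{equation}\label{eq:Phi}
\|\Phi(y)\|_\V^2\le C\lambda_k^{-d/(2s)}\le Ck,\qquad
\int\Phi\otimes\Phi\,\varpi\preceq I .
\end{equation}
By \eqref{eq:lln}, $\|L(\hat S-S)L\|_{\HS}=O_P(k/\sqrt m)$.

\emph{Scheme (P).} Let $F(x)=\int p(x,y)\Phi(y)\,dy$ and $\xi_i=\Phi(y_i)-F(x_i)$. By
\eqref{eq:B},
\[
L\hat BL=\frac1m\sum_jF(y_j)\otimes\Phi(y_j)
+\frac1m\sum_j(\mathcal IF-F)(y_j)\otimes\Phi(y_j)+\frac1m\sum_{i,j}V_{ij},
\]
where $V_{ij}=\chi_i(y_j)\,\xi_i\otimes\Phi(y_j)$. By \eqref{eq:lln}, the first term is
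$LBL+O_P(k/\sqrt m)$.

Now condition on the nodes, and write $\E_x$ for the conditional expectation. The $y_j$
are then independent with bounded densities, and the $\xi_i$ are centered. The norm of the
second term has conditional mean at most
$Ck\sup_y\|\mathcal Ip(\cdot,y)-p(\cdot,y)\|_1$, which is $O_P(k/\sqrt m)$ by
\eqref{eq:bias}.

In the third term, the diagonal satisfies
$\sum_i\E_x\|V_{ii}\|_{\HS}\le Ck\sum_iW_i/m\le Ck(\sum_iW_i^2)^{1/2}$. Two off-diagonal
terms $V_{ij}$ and $V_{i'j'}$ are orthogonal in mean unless $i\in\{i',j'\}$ and
$i'\in\{i,j\}$, that is, unless $i=i'$ or $(i',j')=(j,i)$. Applying the Cauchy--Schwarz
inequality to the latter pairs, we get
\[
\E_x\Big\|\sum_{i\ne j}V_{ij}\Big\|_{\HS}^2
\le Ck^2\sum_i\E_x\Big(\sum_j|\chi_i(y_j)|\Big)^2
\le Ck^2\sum_i\big(m^2\|\chi_i\|_1^2+m\|\chi_i\|_2^2\big)\le Ck^2\sum_iW_i^2 .
\]
By Lemma~\ref{lem:mom}, the third term is $O_P(kr_m)$.

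\emph{Scheme (T).} For $j<m$ the point $y_j$ is the node $x_{j+1}$. So \eqref{eq:B} and
\eqref{eq:leb} give
\begin{equation}\label{eq:traj}
L\hat BL=\frac1m\sum_{i=1}^mZ_i+O_P(k/m),\qquad
Z_i=\Phi(y_i)\otimes\Phi(x_i),\qquad\E Z_i=LBL .
\end{equation}
The bound $O_P(k/\sqrt m)$ follows from \eqref{eq:lln}.

For the sharper bound, first replace $\Phi$ by its projection onto $n$ leading
eigenvectors of $S$. The mean squared error is at most
$\lambda_k^{-1}\sum_{l>n}\lambda_l$. This is below $m^{-4}$, hence negligible, when $n$ is
a large fixed power of $m$.

Next, extend the chain to $x_0$ and let $\bar Z_i=\E[Z_i\mid x_0,\dots,x_{i-1}]$. The
$Z_i-\bar Z_i$ are martingale differences along the even indices, and along the odd ones.
By \eqref{eq:Phi} and the bounds on the densities, they have norm at most $R=Ck$, and
their row and column predictable variations have norm at most $\sigma^2=Ckm$. Under such
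bounds, the matrix Freedman inequality \cite[Corollary 1.3]{Tr} states that each sum has
norm at least $t$ with probability at most $2n\exp(-t^2/(2\sigma^2+2Rt/3))$. Thus
$m^{-1}\sum_i(Z_i-\bar Z_i)=O_P(\sqrt{k\log m/m})$.

Finally, with $g=m^{-1}\sum_ip(x_{i-1},\cdot)-\varpi$,
\[
\frac1m\sum_i\bar Z_i-\E Z_1=\iint g(x)p(x,y)\,\Phi(y)\otimes\Phi(x)\,dx\,dy .
\]
By the Cauchy--Schwarz inequality and \eqref{eq:Phi}, this has operator norm at most
$C\|g\|_\infty\le C\|g\|_\V$, which is $O_P(m^{-1/2})$ by \eqref{eq:lln}. The same
argument with $Z_i=\Phi(y_i)\otimes\Phi(y_i)$ handles $\hat S$.
\end{proof}

\subsection{Growing Rank: Theorem~\ref{th:1}(i) and (ii)}

Let $\eta_m=\sqrt{k\log m/m}$ under (T), and $\eta_m=kr_m$ under (P). Then
$r_m\le\eta_m\to0$ and $\eta=O_P(\eta_m)$, so we may assume $\eta\le1/8$. Write
$[u]^2=\|u\|_\varpi^2+\lambda_k\|u\|_\V^2$. By definition of $\eta$,
\begin{equation}\label{eq:forms}
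|\langle u,(\hat B-B)w\rangle|\le\eta[u][w],\qquad
|\langle u,(\hat S-S)w\rangle|\le\eta[u][w].
\end{equation}
By the min-max principle, the $k$th eigenvalue of $\hat S$ lies in
$[\lambda_k/2,2\lambda_k]$.

First, let $\mathcal E=\ran\hat P_k$. For $u\in\mathcal E$ we have
$\lambda_k\|u\|_\V^2\le2\langle u,\hat Su\rangle\le2\|u\|_\varpi^2+[u]^2/4$. Hence
\begin{equation}\label{eq:inv}
[u]\le2\|u\|_\varpi\qquad(u\in\mathcal E).
\end{equation}

Second, let $\hat K$ be the adjoint, for $\langle\cdot,\cdot\rangle$, of the restriction
of $M_k^\star$ to $\mathcal E$. It has the same nonzero eigenvalues as $M_k^\star$, with
the same multiplicities. Since $\hat S$ preserves $\mathcal E$,
\begin{equation}\label{eq:gal}
\langle\hat Ku,\hat Sw\rangle=\langle u,\hat Bw\rangle\qquad(u,w\in\mathcal E).
\end{equation}
Combining \eqref{eq:forms}--\eqref{eq:gal}, we obtain
\[
|(\hat Ku-\K u,w)_\varpi|\le4\eta\,(\|\hat Ku\|_\varpi+\|u\|_\varpi)\|w\|_\varpi .
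\]
Let $Q$ be the orthogonal projection of $L^2(\varpi)$ onto $\mathcal E$. As
$4\eta\le1/2$, it follows that $\|\hat KQ-Q\K Q\|\le C\eta$ on $L^2(\varpi)$.

Third, we have $S^{-1}u=Au/\varpi$. So a smooth $u$ can be written as $S^nw$ with
$\|w\|_\V\le C_n\|u\|_{H^{(2n+1)s}}$, for every $n$. Replacing $S^n$ by $\hat S^n$ and
using $\lambda_k\le C/k$, we get
\begin{equation}\label{eq:smooth}
\|(I-\hat P_k)u\|_\V\le C_n\big(k^{-n}+\|\hat S-S\|\big)\|u\|_{H^{(2n+1)s}} .
\end{equation}
The same bound holds for $\|(I-Q)u\|_\varpi$. Both $\K$ and its adjoint in $L^2(\varpi)$
have smooth kernels, so they map $L^2$ boundedly into every Sobolev space. Therefore, on
$L^2(\varpi)$,
\begin{equation}\label{eq:norm}
\|\hat KQ-\K\|\le C\eta+\|(I-Q)\K\|+\|\K(I-Q)\|=O_P(\eta_m+k^{-n}).
\end{equation}
Under convergence in norm the spectrum is upper semicontinuous, and isolated eigenvalues
keep their total multiplicity. This proves (i).

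Finally, we prove (ii) by the classical two-sided expansion of a Galerkin eigenvalue
\cite{BO}. Choose $n$ with $k^{-n}\le m^{-1/2}$. The functions $\psi$ and $v$ are smooth.
By \eqref{eq:smooth}, $\hat\psi=\hat P_k\psi$ and $\hat v=\hat P_kv$ are within
$O_P(m^{-1/2})$ of them in $\V$. Apply to $\psi$ the Riesz projection of $\hat KQ$ near
$z$. By \eqref{eq:norm}, this gives $u\in\mathcal E$ with $\hat Ku=\hat zu$ and
$\|u-\psi\|_\varpi=O_P(\eta_m)$.

Put $\Gamma=\hat B-B-z(\hat S-S)$, so that $\|\Gamma\|=O_P(r_m)$. From \eqref{eq:gal} and
the eigenvalue equations for $\psi$ and $v$,
\[
(\hat z-z)\langle u,\hat S\hat v\rangle
=\big((\K-z)(u-\psi),\hat v-v\big)_\varpi
+\langle u-\hat\psi,\Gamma\hat v\rangle+\langle\hat\psi,\Gamma\hat v\rangle .
\]
The first term is $O_P(\eta_mm^{-1/2})$. The second is $O_P(\eta_m^2)$ by
\eqref{eq:forms} and \eqref{eq:inv}. The third is
$\langle\psi,\Gamma v\rangle+O_P(r_mm^{-1/2})$. Also
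$\langle u,\hat S\hat v\rangle=1+O_P(\eta_m)$. Hence
\[
\hat z-z=\langle\psi,\Gamma v\rangle+O_P(\eta_m^2),
\]
which gives the claim under (P). Under (T), note that
$\langle\psi,\Gamma v\rangle=\langle\psi,(\hat B-z\hat S)v\rangle$. By \eqref{eq:traj}
with $k=1$ and the relation $y_i=x_{i+1}$, this equals the average in \eqref{eq:exp} up to
$O_P(1/m)$. \qed

\subsection{Full Rank: Theorem~\ref{th:1}(iii)}

The nonzero eigenvalues of $M_m^\star=YX^\dagger$ are those of $X^\dagger Y$. As usual in
DMD \cite{Sch}, this is a companion matrix. Its characteristic polynomial is
\[
z^m-\sum_{i=1}^m\chi_i(y_m)z^{i-1}.
\]
By \eqref{eq:bias} with $u$ constant, $\sum_i\chi_i(y_m)\to1$ in probability. Fix
$\theta\in(0,1)$ and apply \eqref{eq:leb} to the indices $i>(1-\theta)m$. With probability
at least $1-C\theta-o(1)$, some $i\le(1-\theta)m$ then has $|\chi_i(y_m)|\ge1/(2m)$.

Up to sign, this coefficient is a sum of at most $2^m$ products of $m+1-i\ge\theta m$
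roots. By Landau's inequality, the product of the moduli of the roots outside the unit
disc is at most $1+\Lambda(y_m)$. Suppose that fewer than $\theta m/2$ roots have modulus
above $4^{-2/\theta}$. Then each product has modulus at most $4^{-m}(1+\Lambda(y_m))$, and
so $1/(2m)\le2^{-m}(1+\Lambda(y_m))$. This has probability $o(1)$. Taking $\theta$ small
completes the proof. \qed

\subsection{Fixed Rank: Theorem~\ref{th:2}}

Because $\lambda_k>\lambda_{k+1}$, the operators $\hat P_k$ and
$(\hat P_k\hat S)^\dagger$ are within $O_P(m^{-1/2})$ of $P_k$ and $(P_kS)^\dagger$. We
have
\[
M_k^\star\hat P_k=\hat P_k\hat B(\hat P_k\hat S)^\dagger,\qquad
P_kTP_k=P_kB(P_kS)^\dagger .
\]
Both have rank at most $k$, so Lemma~\ref{lem:avg} proves (i).

We turn to the exceptional case, where $\Omega$ is a circle and $h=1/m$. The idea is that
two nodes at distance of order $m^{-2}$ change the trace by an amount of order one.

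First, we simplify the trace. By Lemma~\ref{lem:mom},
$\|\Lambda\|_1\le Cm^{-1}(\sum_iW_i^{3/4})^{4/3}=O_P(m^{1/3})$. By \eqref{eq:B},
$\E_x\|\hat B\|\le C\|\Lambda\|_1$. Hence
\begin{equation}\label{eq:trace}
\tr M_k^\star=\Theta+O_P(m^{-1/6}),\qquad
\Theta=\frac1m\sum_{i,j}\chi_i(y_j)G(y_i,y_j),
\end{equation}
where $G(y,y')=\langle\kappa_y,(P_kS)^\dagger\kappa_{y'}\rangle$. This continuous kernel
has rank $k\ge2$, so it depends on its first argument. Thus there are arcs $J,J_1,J_2$
such that $|G(w,y)-G(w',y)|\ge c$ for all $w\in J_1$, $w'\in J_2$ and $y\in J$.

Second, we find a close pair. Fix $\tau\in(0,1]$; the constants below do not depend on it.
Let $\mathcal N$ count the ordered pairs $i\ne j$ such that $x_i$ lies in the middle third
of $J$, $\delta_{ij}\le\tau/m^2$, and no third node is within $h$ of $x_i$. By
independence, $\E\mathcal N\ge c\tau$ and
$\E\mathcal N^2\le C(\tau+\tau^2/m+\tau^2)$. So $\PP(\mathcal N>0)\ge c\tau$. The event
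\[
\mathcal G=\{\mathcal N>0,\ \|\Lambda\|_1\le\sqrt m\}
\]
depends only on the nodes and has probability at least $c\tau-o(1)$. Fix nodes in
$\mathcal G$ and one such pair, with first index $i$ and distance $\delta$.

Third, we show that $\chi_i$ is large on an arc of length $c/m$. By \eqref{eq:e},
$\|\chi_i\|_\V\le Ch^{1-\nu}/\delta$. Consider the arc of length $\beta h$ centered at
$x_i$, where $\beta$ is a small constant. Since $\nu>1$, $H^s$ embeds in $C^1$. The
Bramble--Hilbert lemma gives a polynomial $g$ of degree less than $s$ such that, on this
arc,
\[
\|\chi_i-g\|_\infty+\beta h\|\chi_i'-g'\|_\infty
\le C(\beta h)^\nu\|\chi_i\|_\V\le C\beta^{\nu-1}\,\beta h/\delta .
\]
By the mean value theorem, $|\chi_i'|$ takes the value $1/\delta$ there. So
$\|g'\|_\infty\ge1/(2\delta)$ if $\beta$ is small. By Markov's inequality for polynomials,
$|g|\ge c\beta h/\delta$ on a subarc of length $c\beta h$, with $c$ independent of
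$\beta$. Fixing $\beta$ small enough, we obtain an arc $J_0\subset J$ of length $c/m$ on
which $|\chi_i|\ge cm/\tau$.

Fourth, we exclude cancellation by decoupling, as is done for quadratic forms in
\cite{CTV}. Given the nodes, let $(y_j')$ be an independent copy of $(y_j)$. View $\Theta$
as a function of $y_i$ and of the other outputs $y_{-i}$. Then
\[
D:=\Theta(y_i,y_{-i})-\Theta(y_i',y_{-i})-\Theta(y_i,y_{-i}')+\Theta(y_i',y_{-i}')
=\sum_{j\ne i}\big(\zeta_j(y_j)-\zeta_j(y_j')\big),
\]
where
\[
m\,\zeta_j(y)=\chi_i(y)\big(G(y_i,y)-G(y_i',y)\big)
+\chi_j(y_i)G(y,y_i)-\chi_j(y_i')G(y,y_i').
\]
With conditional probability at least $c$, we have $y_i\in J_1$, $y_i'\in J_2$ and
$\Lambda(y_i)+\Lambda(y_i')\le m$. Fix such $y_i$ and $y_i'$. The summands of $D$ are now
independent and symmetric.

For each $j\ne i$, with probability at least $c/m$, we have $y_j\in J_0$ and
$\Lambda(y_j')\le m$. In that case $|\zeta_j(y_j)-\zeta_j(y_j')|\ge c/\tau-C$. So some
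summand is this large with probability at least $c$. L\'evy's inequality states that
$\PP(\max_j|Z_j|\ge t)\le2\PP(|\sum_jZ_j|\ge t)$ for independent symmetric $Z_j$. Hence
$|D|\ge c/\tau-C$ with probability at least $c$.

Finally, given the nodes, each of the four terms defining $D$ has the law of $\Theta$.
Therefore
\[
\PP\big(4|\Theta|\ge c/\tau-C\big)\ge c\,\PP(\mathcal G)\ge c\tau-o(1).
\]
The spectral radius of $M_k^\star$ is at least $|\tr M_k^\star|/k$. By \eqref{eq:trace},
taking $\tau$ to be a small multiple of $1/t$ proves (ii). \qed

\section{Conclusion}

On stochastic data, the optimal low-rank kernel DMD operator does not converge to the
optimal continuous one. At fixed rank, its eigenvalues and modes are asymptotically those
of projected DMD, apart from one exceptional case in which the eigenvalues remain random.
With growing rank and outside that case, the rank constraint suffices to recover the
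Koopman spectrum. For a single trajectory the admissible range of ranks is optimal up to a
logarithm. We leave open the ranks between $m/\log m$ and $m$, the optimal range for
independent pairs, and infinitely smooth kernels such as the Gaussian.

\end{document}
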